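# A Short Proof of Bag-to-Instance Generalization in Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from label proportions (LLP), a regressor is fitted to the average labels of bags of instances, but it is judged on single instances. Singh et al. (2025) showed that, given enough random bags of size $k$, every regressor in a class of finite pseudo-dimension whose mean squared error is at least $\nu$ has error at most $16k$ times its empirical bag-loss. We give a one-page proof of this theorem from the Sauer–Shelah lemma and Markov's inequality. The loss on a bag is estimated without bias from two threshold queries, and the estimates are placed in a product whose expectation can be computed exactly. No covering numbers, approximation arguments or concentration theorems are needed. The proof also lowers the factor $16k$ to $4k$ and requires fewer bags.

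## 1 Introduction

In learning from label proportions (LLP), the training instances arrive in *bags*, and the learner sees one number per bag: the mean of the hidden labels. Such data arise when labels are aggregated for privacy or are costly to collect one at a time. A common training objective is the *bag-loss*, the squared difference between this mean and the mean prediction on the bag. One would like a small bag-loss on the training data to certify a small error on fresh instances.

The main theorem of Singh et al. (2025) gives such a certificate for real-valued regressors, and it underlies their methods for LLP under covariate shift. Their proof has four stages:

1. Each bag is viewed as a random half of a larger bag, and its expected loss is computed under sampling without replacement.
2. Hoeffding's inequality is applied with sample-dependent ranges.
3. The resulting estimate is transferred from an $\ell_\infty$-cover to the whole class.
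4. A separate uniform convergence theorem, based on an $\ell_1$-cover, is invoked to pass from the sample to the distribution.

This paper replaces these stages by two bounds on the expectation of a single random variable. We estimate the loss of a regressor on a bag from two bits, each comparing one prediction with a random threshold. The Sauer–Shelah lemma counts the possible bit patterns directly. The estimates are very noisy, but we use them only in a product of independent factors, whose expectation depends on their means alone. Hence no variance or rounding error has to be controlled. The statements appear in Section 3.1 and the complete proofs in Sections 4 and 5.

## 2 Previous Related Work

*Generalization in LLP.* Yu et al. (2014) bounded the generalization error of predicted bag proportions. For binary classifiers, Li et al. (2024) obtained optimistic instance-level rates from a debiased square loss. The second-moment identity (6) below appears in their work, and Chen et al. (2023) used a version for sampling without replacement. Busa-Fekete et al. (2025) achieved a nearly optimal dependence on the bag size with a different, centered and clipped loss, which they analyzed for finite classes. The theorem studied here concerns the unmodified bag-loss and is due to Singh et al. (2025). We know of no other published proof of it.

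*Symmetrization and Relative Deviations.* Swapping points with an independent ghost sample goes back to Vapnik and Chervonenkis (1971). Exponential-moment versions of the argument appear in Catoni (2004). One could also derive the theorem by combining (6) with covers of the bag-losses and the relative deviation inequality of Haussler (1992), but this leaves the main work inside that inequality.

The work closest to ours in technique is that of Portier (2026). He avoids covers by writing a function as an average of threshold indicators, and then uses a convexity lemma for normalized deviations and a sub-Gaussian bound. For sets of zero empirical measure he uses a weight of mean one under swaps, which is a close relative of our product. Applied to bag-losses, his inequality would require a count of their own threshold patterns, whereas our hypothesis concerns only the regressors.

*Products and Unbiased Estimates.* Products of the form $\prod_j(1+\Delta_j)$ are the wealth processes of testing by betting. Shekhar and Ramdas (2021) use them for two-sample tests, and Jang et al. (2023) for PAC-Bayes bounds. Estimating a quadratic expression by multiplying independent unbiased estimates is also a known device (see, e.g., Cesa-Bianchi et al., 2011). Our contribution is to combine these devices so that both the averaging over a bag and the reduction to bits are exact.

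## 3 Preliminaries

Let $\mathcal D$ be a distribution on $\mathbb R^d\times[0,1]$. It plays the role of the target distribution of Singh et al. (2025), whose theorem does not involve the source distribution. Logarithms are to base $2$.

*Training Bags.* A random bag $B=(\mathbf x_1,\dots,\mathbf x_k;y_B)$ is formed from $k$ iid examples $(\mathbf x_i,y_i)\sim\mathcal D$ by setting $y_B:=\frac1k\sum_i y_i$. The training set $\mathcal B=\mathcal B(m,k)$ consists of $m$ independent random bags $B_1,\dots,B_m$.

*Instance and Bag-level Losses.* For $h:\mathbb R^d\to[0,1]$, define
$$
\varepsilon(\mathcal D,h):=\mathbb E_{(\mathbf x,y)\sim\mathcal D}\big[(h(\mathbf x)-y)^2\big],
\qquad
L_h(B):=\Big(\frac1k\sum_{i=1}^k h(\mathbf x_i)-y_B\Big)^2 .
$$
The empirical and expected bag-losses are
$$
\bar\varepsilon(\mathcal B,h):=\frac1m\sum_{j=1}^m L_h(B_j),
\qquad
\mu_h:=\mathbb E[L_h(B)].
$$
All four quantities lie in $[0,1]$.

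*Function Classes and Pseudo-dimension.* Let $\mathcal F$ be a nonempty class of functions $\mathbb R^d\to[0,1]$ with pseudo-dimension $p<\infty$. By definition, $p$ is the VC dimension of the class of indicators $(\mathbf x,t)\mapsto\mathbf 1[h(\mathbf x)\ge t]$, $h\in\mathcal F$. The Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972; see Anthony and Bartlett, 1999, Chapter 3) states that for any $n\ge p$ pairs $(\mathbf x_i,t_i)$, not necessarily distinct,
$$
\Big|\Big\{\big(\mathbf 1[h(\mathbf x_i)\ge t_i]\big)_{i=1}^n : h\in\mathcal F\Big\}\Big|\le (en/p)^p. \tag{1}
$$
When $p=0$, expressions of the form $(c/p)^p$ are read as $1$. We adopt the usual convention, also implicit in the original proof, that the functions in $\mathcal F$ and the suprema over $\mathcal F$ are measurable.

### 3.1 Our Contributions

The following lemma compares the expected and empirical bag-losses over the whole class. It is proved in Section 4.

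**Lemma 3.1.** *For $m,k\in\mathbb Z^+$ with $m\ge p$,*
$$
\mathbb E\Big[\sup_{h\in\mathcal F}2^{\,m(\mu_h/2-\bar\varepsilon(\mathcal B,h))}\Big]\le(4em/p)^p .
$$

In Section 5 we deduce the generalization bound from it.

**Theorem 3.2.** *Let $m,k\in\mathbb Z^+$ and $\nu,\delta\in(0,1]$ satisfy*
$$
m\ge\frac{8k}{\nu}\Big(p\log\frac{32ek}{\nu}+\log\frac1\delta\Big). \tag{2}
$$
*Then, with probability at least $1-\delta$ over $\mathcal B=\mathcal B(m,k)$, every $h\in\mathcal F$ with $\varepsilon(\mathcal D,h)\ge\nu$ satisfies*
$$
\varepsilon(\mathcal D,h)\le 4k\,\bar\varepsilon(\mathcal B,h).
$$

The excluded cases $\nu>1$ and $\delta>1$ are vacuous. Theorem 3.2 of Singh et al. (2025) has the same conclusion with $16k$ in place of $4k$, under the condition
$$
m\ge C\Big(p\Big(\log\frac k\nu+\log\log\frac1\delta\Big)+\log\frac1\delta\Big)\max\Big\{\frac1{k\nu^2},\frac{k^2}{\nu}\Big\},
$$
where $C$ is a large constant and $\delta$ is sufficiently small (see their Appendix A.3).

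Their condition with $C=56$ implies (2) for every $\delta\le1/4$, because then $\log(32e)<7\le7\log\log(1/\delta)$, and the maximum is at least $k/\nu$. The implication holds for all $\delta$ if the iterated logarithm is read as being at least $1$. Their theorem therefore follows in full. A factor linear in $k$ in the conclusion is necessary, by the example in their Appendix C.

## 4 Proof of Lemma 3.1

We construct a random variable $W$, show that $\mathbb E[W\mid\mathcal B]$ dominates the supremum in the lemma, and then bound $\mathbb E[W]$ by counting.

Given a bag $B$, draw indices $a,b$ uniformly from $\{1,\dots,k\}$ and thresholds $s,t$ uniformly from $[0,1]$, all four independently. Call $Z=(B,a,b,s,t)$ a *marked* bag, and put
$$
\ell_h(Z):=\big(\mathbf 1[h(\mathbf x_a)\ge s]-y_B\big)\big(\mathbf 1[h(\mathbf x_b)\ge t]-y_B\big)\in[-1,1].
$$
Given $B$, the two factors are independent and each has mean $\frac1k\sum_i h(\mathbf x_i)-y_B$. Hence
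$$
\mathbb E[\ell_h(Z)\mid B]=L_h(B). \tag{3}
$$

Mark the training bags independently to obtain $Z_1,\dots,Z_m$. Let $Z_1',\dots,Z_m'$ be an independent copy of this sequence, with fresh bags and fresh marks. Define
$$
\Delta_j(h):=\frac{\ell_h(Z_j')-\ell_h(Z_j)}2\in[-1,1],
\qquad
W:=\sup_{h\in\mathcal F}\prod_{j=1}^m\big(1+\Delta_j(h)\big).
$$

**Lower bound for fixed $\mathcal B$.** For $\alpha,\beta\in[0,1]$, convexity gives $2^{\alpha/2}\le1+\alpha/2$ and $2^{-\beta}\le1-\beta/2$, since both hold at the endpoints. Multiplying these,
$$
2^{\alpha/2-\beta}\le 1+\frac{\alpha-\beta}2. \tag{4}
$$
Now fix $\mathcal B$ and any $h\in\mathcal F$. Over the remaining randomness the $\Delta_j(h)$ are independent, and by (3) their means are $(\mu_h-L_h(B_j))/2$. Using (4),
$$
\mathbb E[W\mid\mathcal B]\ \ge\ \prod_{j=1}^m\Big(1+\frac{\mu_h-L_h(B_j)}2\Big)\ \ge\ 2^{\,m(\mu_h/2-\bar\varepsilon(\mathcal B,h))}. \tag{5}
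$$
The left side does not depend on $h$, so it remains to show that $\mathbb E[W]\le(4em/p)^p$.

**Upper bound on $\mathbb E[W]$.** Once the $2m$ marked bags are fixed, the vector $(\Delta_j(h))_{j=1}^m$ depends on $h$ only through $4m$ threshold bits, two for each bag. By (1), the set $V$ of these vectors, as $h$ ranges over $\mathcal F$, has at most $(4em/p)^p$ elements.

Exchanging $Z_j$ with $Z_j'$ preserves the joint distribution of the marked bags and negates $\Delta_j(h)$ for every $h$. Thus, for uniform signs $\sigma_1,\dots,\sigma_m\in\{-1,1\}$, independent of each other and of the marked bags,
$$
\mathbb E[W]
=\mathbb E\Big[\max_{\mathbf v\in V}\prod_{j=1}^m(1+\sigma_jv_j)\Big]
\le\mathbb E\Big[\sum_{\mathbf v\in V}\prod_{j=1}^m(1+\sigma_jv_j)\Big]
=\mathbb E\big[|V|\big]\le(4em/p)^p .
$$
Here we used that each product is nonnegative and has mean exactly $1$ over the signs. $\qquad\blacksquare$

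## 5 Proof of Theorem 3.2

For $h\in\mathcal F$, the residuals $z_i=h(\mathbf x_i)-y_i$ in a random bag are iid, so
$$
\mu_h=\mathbb E\Big[\Big(\frac1k\sum_{i=1}^k z_i\Big)^2\Big]
=\frac{\mathbb E[z_1^2]}k+\frac{k-1}k\,\big(\mathbb E[z_1]\big)^2
\ \ge\ \frac{\varepsilon(\mathcal D,h)}k. \tag{6}
$$
Put $u:=m\nu/(8k)$. If the conclusion fails, then some $h\in\mathcal F$ has $\varepsilon(\mathcal D,h)\ge\nu$ and $\bar\varepsilon(\mathcal B,h)<\varepsilon(\mathcal D,h)/(4k)$. For this $h$, (6) gives
$$
m\Big(\frac{\mu_h}2-\bar\varepsilon(\mathcal B,h)\Big)>\frac{m\,\varepsilon(\mathcal D,h)}{4k}\ge2u .
$$
Condition (2) ensures $m\ge p$. By Lemma 3.1 and Markov's inequality, the probability of failure is at most
$$
\Big(\frac{4em}p\Big)^p2^{-2u}
=\Big(\frac{32ek}\nu\Big)^p\Big(\frac up\Big)^p2^{-2u}
\le\Big(\frac{32ek}\nu\Big)^p2^{-u}
\le\delta .
$$
The first inequality uses $(u/p)^p\le2^u$, a consequence of $x\le2^x$, and the second is (2). $\qquad\blacksquare$

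## 6 Conclusion

The bag-to-instance bound of Singh et al. (2025) follows from a two-bit estimate of the bag-loss, one symmetrization, and the second-moment identity (6). Independence of the examples within a bag is used only in (6). In particular, Lemma 3.1 holds, with the same proof and with a bound free of $k$, for iid bags whose instances are arbitrarily correlated.

## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Busa-Fekete, R., Dick, T., Gentile, C., Kaplan, H., Koren, T., and Stemmer, U. (2025). Nearly optimal sample complexity for learning with label proportions. In *ICML*. arXiv:2505.05355.

Catoni, O. (2004). Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. (2011). Efficient learning with partially observed attributes. *Journal of Machine Learning Research*, 12:2857–2878.

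Chen, L., Fu, G., Karbasi, A., and Mirrokni, V. (2023). Learning from aggregated data: Curated bags versus random bags. arXiv:2305.09557.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100(1):78–150.

Jang, K., Jun, K.-S., Kuzborskij, I., and Orabona, F. (2023). Tighter PAC-Bayes bounds through coin-betting. In *COLT*, PMLR 195:2240–2264.

Li, G., Chen, L., Javanmard, A., and Mirrokni, V. (2024). Optimistic rates for learning from label proportions. In *COLT*. arXiv:2406.00487.

Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147.

Shekhar, S. and Ramdas, A. (2021). Nonparametric two-sample testing by betting. arXiv:2112.09162.

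Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261.

Singh, S., Sharma, N., Havaldar, S., Saket, R., and Raghuveer, A. (2025). Learning from label proportions and covariate-shifted instances. In *UAI*, PMLR 286:3920–3938. Theorem and appendix numbers refer to arXiv:2411.12334.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280.

Yu, F. X., Choromanski, K., Kumar, S., Jebara, T., and Chang, S.-F. (2014). On learning from label proportions. arXiv:1402.5902.
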